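\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\LL}{\mathcal{L}_0}
\numberwithin{equation}{section}

\title[The Complexity Bound for the Regularized Newton Method]{A Short Proof of the Complexity Bound for the Regularized Newton Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The damped regularized Newton's method (DRNM) minimizes a convex function from an arbitrary starting point. R.~Polyak bounded the number of steps it needs to reach the ball in which the undamped method converges quadratically.

We give a short proof of his theorem by treating the DRNM step as a scaled gradient step. The proof removes the radius of the sublevel set from the bound, and the resulting bound is attained up to an absolute constant.

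We also show that the damping has to be switched off inside the ball, since otherwise the convergence can be sublinear.
\end{abstract}

\maketitle

\section{Introduction}

Newton's method is fast near a nondegenerate minimizer, but far from it the method can diverge even for a strictly convex function.

One remedy is to add $\|\nabla f(x)\|I$ to the Hessian. This keeps the local quadratic rate, and with a suitable step length it gives global convergence (see \cite{LFQY}, \cite{P09}).

R.~Polyak estimated the complexity of such a method, the DRNM, for convex functions whose Hessian is positive definite and Lipschitz only near the minimizer. His main result \cite[Theorem 9.1]{P17} bounds the number of steps needed to enter an explicit ball around the minimizer, the regularized Newton's area.

Fast global rates were later obtained for other regularization rules (see \cite{DMN}, \cite{DN}, \cite{Mi}). These results do not cover the DRNM, and we know of no proof of Polyak's theorem other than the original one.

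The purpose of this note is to give a simpler proof, for the same method and under the same assumptions.

The proof in \cite{P17} is a line search analysis. It introduces an auxiliary step length, shows that it exists, bounds it from below, and integrates the directional derivative up to it. The reduction of $f$ is then expressed through the regularized Newton's decrement. The decrement is estimated by bounding the gradient from both sides, and the upper bound brings in the radius $r_0$ of the sublevel set.

We write the step as $x-P\nabla f(x)$ and use the two extreme eigenvalues of the matrix $P$.

On the one hand, in a damped step the step length cancels the regularization parameter, so that $P\preceq(2L)^{-1}I$, where $L$ bounds the Hessian. This is an ordinary short gradient step, and the convexity inequality at its end point replaces the line search analysis.

On the other hand, the smallest eigenvalue guarantees a reduction that increases with $\|\nabla f(x)\|$. So we need neither an upper bound for the gradient nor the boundedness of the sublevel set, and the factor $1+r_0$ in Polyak's bound is replaced by a number less than $4/3$.

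The tools are classical. Counting steps by a fixed reduction per step is the usual scheme for damped Newton's methods (see \cite[\S 9.5]{BV}) and is also the scheme of \cite{P17}. The lower bound \eqref{grad} for the gradient is Polyak's; we obtain it from a single integral. Descent estimates for scaled gradient steps are textbook material (see \cite[\S 1.2]{Be}), and it is known that a short gradient step needs smoothness only on the sublevel set (see \cite{FMVS}).

\section{Regularized Newton's Method and its Local Convergence}

Let $f:\Rn\to\RR$ be convex and twice continuously differentiable, with a minimizer $x^*$. Fix a starting point $x_0$ and put
$$\LL=\{x:f(x)\le f(x_0)\},\qquad r_0=\sup\{\|x-x^*\|:x\in\LL\}.$$
For positive constants $m$, $M$, $L$ define
$$\delta=\frac23\,\frac{m}{M+2L},\qquad m_0=m-M\delta=m\,\frac{M/3+2L}{M+2L},$$
and let $B=\{x:\|x-x^*\|\le\delta\}$. As in \cite{P17}, we assume that
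\begin{gather}
\nabla^2f(x^*)\succeq mI,\label{A1}\\
\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|\quad\mbox{for }x,y\in B,\label{A2}\\
\|\nabla^2f(x)\|\le L\quad\mbox{for }x\in\LL.\label{A3}
\end{gather}
Since $x^*\in\LL$, we have $m_0<m\le L$ and $\delta<1/3$. Conditions \eqref{A1} and \eqref{A2} give
\begin{equation}\label{ball}
\nabla^2f(x)\succeq m_0I\quad\mbox{for }x\in B.
\end{equation}
The set $\LL$ is convex, so \eqref{A3} gives
\begin{equation}\label{lip}
\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|\quad\mbox{for }x,y\in\LL.
\end{equation}

At a point with $\nabla f(x)\ne0$ the regularized Newton's direction is
$$r(x)=-H(x)^{-1}\nabla f(x),\qquad H(x)=\nabla^2f(x)+\|\nabla f(x)\|I.$$
The regularized Newton's method (RNM) repeats the unit step $x:=x+r(x)$. All methods below stop if the gradient vanishes.

The following theorem explains the role of $B$. It is a variant of \cite[Theorem 7.1]{P17}, with the same standard argument, and is not used in the proof of the main theorem.

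\begin{theorem}\label{local}
Let \eqref{A1}--\eqref{A3} hold and $q=(M+4L)/(M+6L)$. After $s$ RNM steps from any point of $B$, the distance to $x^*$ is at most $\delta q^{2^s-1}$.
\end{theorem}

\begin{proof}
Let $x\in B$, $e=x-x^*\ne0$ and $\hat x=x+r(x)$. Then
$$H(x)(\hat x-x^*)=\int_0^1\left[\nabla^2f(x)-\nabla^2f(x^*+\tau e)\right]e\,d\tau+\|\nabla f(x)\|e.$$
The integral has norm at most $M\|e\|^2/2$. On $B$ we have $\|\nabla^2f\|\le L+M\delta\le2L$, so $\|\nabla f(x)\|\le2L\|e\|$. Finally, $H(x)\succeq m_0I$ and $m_0=(M/2+3L)\delta$. Therefore $\|\hat x-x^*\|\le q\|e\|^2/\delta$. In particular $\hat x\in B$, and the bound follows by induction.
\end{proof}

\section{Damped Regularized Newton's Method}

The DRNM of \cite[\S 8]{P17} generates $x_0,x_1,\dots$ by repeating the following step.
\begin{enumerate}
\item[1.] Find $r(x)$.
\item[2.] Take $t=1$ if
\begin{equation}\label{test}
f(x+r(x))\le f(x)+\tfrac12(\nabla f(x),r(x)),
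\end{equation}
and $t=\|\nabla f(x)\|/(2L)$ if not.
\item[3.] Move to $\hat x=x+tr(x)$.
\end{enumerate}
There is also a stopping rule in \cite{P17}. We check after the main theorem that it does not affect the result.

\section{Complexity of the DRNM}

The last assertion of the following theorem is \cite[Theorem 9.1]{P17}.

\begin{theorem}\label{main}
Let \eqref{A1}--\eqref{A3} hold and $\gamma=m_0\delta$. Then at most
\begin{equation}\label{N1}
N_1=\frac{4L^2(1+\delta)}{\gamma^3}\,(f(x_0)-f(x^*))
\end{equation}
DRNM iterates have $\|\nabla f(x_s)\|\ge\gamma$, and all the other iterates lie in $B$. In particular, the DRNM reaches $B$ in at most
\begin{equation}\label{N0}
N_0=13.5\,\frac{L^2(M+2L)^3}{(m_0m)^3}\,(1+r_0)(f(x_0)-f(x^*))
\end{equation}
steps.
\end{theorem}

\begin{proof}
Let $x\in\LL$ and $g=\nabla f(x)\ne0$. The step is $\hat x=x-Pg$, where the symmetric matrix $P=tH(x)^{-1}$ has its eigenvalues between $t/(L+\|g\|)$ and $t/\|g\|$. We claim that
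\begin{equation}\label{red}
f(x)-f(\hat x)\ \ge\ \frac12(g,Pg)\ \ge\ \frac t2\cdot\frac{\|g\|^2}{L+\|g\|}.
\end{equation}
Only the first inequality needs proof, and if the test \eqref{test} is passed, it is the test itself. Otherwise $P\preceq(2L)^{-1}I$. Let $y$ minimize $f$ on the segment $[x,\hat x]$. Then $y\in\LL$, so by \eqref{lip}
$$(\nabla f(y),Pg)\ge(g,Pg)-L\|Pg\|^2\ge\tfrac12(g,Pg)>0.$$
Thus $f$ is still decreasing at $y$ in the direction $-Pg$, which forces $y=\hat x$. By convexity $f(x)-f(\hat x)\ge(\nabla f(\hat x),Pg)$, and \eqref{red} follows.

Hence every step reduces $f$ and the iterates stay in $\LL$. Note that $\gamma\le L\delta<L$. If $\|g\|\ge\gamma$, then $t\ge\gamma/(2L)$ for both choices of $t$. The last fraction in \eqref{red} increases with $\|g\|$, so
$$f(x)-f(\hat x)\ge\frac{\gamma}{4L}\cdot\frac{\gamma^2}{L+\gamma}\ge\frac{\gamma^3}{4L^2(1+\delta)}.$$
The total reduction is at most $f(x_0)-f(x^*)$, so this happens at most $N_1$ times.

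A point outside $B$ has the form $x=x^*+\rho u$ with $\|u\|=1$ and $\rho>\delta$. By convexity and \eqref{ball},
\begin{equation}\label{grad}
\|\nabla f(x)\|\ge(\nabla f(x),u)=\int_0^\rho(\nabla^2f(x^*+\tau u)u,u)\,d\tau\ge m_0\delta=\gamma.
\end{equation}
So all the other iterates lie in $B$, and $B$ is reached in at most $N_1$ steps.

Finally, $N_0=N_1(1+r_0)/(1+\delta)$ by the definition of $\delta$. If $x_0\notin B$, then $r_0>\delta$ and $N_1\le N_0$. If $x_0\in B$, no step is needed.
\end{proof}

In \cite{P17} the method stops when $-(g,r(x))\le\varepsilon^3$, where the accuracy satisfies $\varepsilon<\delta$ and $\varepsilon<m_0^2/(L+\|g\|)$ on $\LL$. This cannot occur while $\|g\|\ge\gamma$, because then $-(g,r(x))\ge m_0^2\delta^2/(L+\|g\|)>\varepsilon^3$.

Theorems \ref{local} and \ref{main} together give the total complexity.

\begin{corollary}\label{total}
Let \eqref{A1}--\eqref{A3} hold and $0<\varepsilon<\delta$. Run the DRNM until $\|\nabla f(x)\|<\gamma$, and the RNM from then on. A point with $\|x-x^*\|\le\varepsilon$ is found in at most
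$$N_1+\left\lceil\log_2\left(1+\frac{\ln(\delta/\varepsilon)}{\ln(1/q)}\right)\right\rceil=N_1+O(\ln\ln\varepsilon^{-1})$$
steps.
\end{corollary}

\section{Sharpness of the Bounds}

Nothing above depends on the two examples of this section.

In the remark following \cite[Theorem 9.1]{P17}, a doubly logarithmic total is asserted for the DRNM itself, with no switch to unit steps. That form of the statement is false, because the test \eqref{test} can reject the unit step arbitrarily close to $x^*$. This is the familiar reason for taking the Armijo constant strictly below $1/2$ (cf.\ \cite[\S 9.5]{BV}).

\begin{example}
Let $f(x)=x^2/2-x^3+x^4$ on $\RR$ and $x_0=1/8$. Here $f''\ge1/4$ and $x^*=0$, and \eqref{A1}--\eqref{A3} hold with $m=1$, $M=14$ and some $L\ge1$.

For $0<x\le1/8$ we have $0<g=f'(x)\le x$ and $1/4\le H(x)\le1$, so $r=r(x)$ satisfies $g\le-r\le4g$. Taylor's formula gives
$$f(x+r)-f(x)-\tfrac12gr=-\tfrac12gr^2+(1-4x)|r|^3+r^4\ge r^4>0.$$
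So the test fails, and $x>\hat x\ge x-2x^2\ge x/(1+3x)$. By induction $x_s\ge1/(8+3s)$. The DRNM therefore needs at least $(\varepsilon^{-1}-8)/3$ steps to come within $\varepsilon$ of $x^*$.
\end{example}

The second example shows that \eqref{N1} is attained up to an absolute constant, with $M$ and $r_0$ arbitrarily large. As in \cite{JT}, we first choose the steps and then perturb the function so that the method takes them.

\begin{example}
Let $\eta>0$ be small and $R\ge1$. For $x=(u,v)\in\RR^2$ put
$$\varphi(x)=\eta\sqrt{\eta^2+u^2}+v^2/2.$$
Then $x^*=0$ and $0\prec\nabla^2\varphi\preceq I$, and \eqref{A1}--\eqref{A3} hold with $m=1$, $M=3/\eta$, $L=2$. For $\eta\le1/4$ we have $\gamma\ge\eta/18$.

Start at $x_0=(2R,0)$. While $u_s\ge R$, put
$$g_s=\nabla\varphi(x_s),\qquad d_s=-\eta(1,2\sigma_s),\qquad x_{s+1}=x_s+\tfrac14\|g_s\|d_s,$$
where $\sigma_s=1$ if $v_s\ge0$ and $\sigma_s=-1$ otherwise. By induction $|v_s|\le\eta^2$ and $\|g_s\|\le2\eta$. Also $g_s=(\eta,0)+O(\eta^2)$, uniformly in $s$ and $R$. So the number $K$ of these steps is finite, and since each lowers $u$ by at most $\eta^2/2$,
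$$K\ge2R\eta^{-2}\ge\eta^{-3}(\varphi(x_0)-\varphi(0))\ge cN_1$$
with an absolute constant $c>0$. The direction $d_s$ fails the test, since
$$\varphi(x_s+d_s)-\varphi(x_s)-\tfrac12(g_s,d_s)\ge2\eta^2+\tfrac12(g_s,d_s)=\tfrac32\eta^2+O(\eta^3)>0.$$

It remains to make $d_s$ the regularized Newton's direction. The equation $(A_s+\|g_s\|I)d_s=-g_s$ asks that $A_s$ map $(1,2\sigma_s)$ to a given vector $(1,0)+O(\eta)$. The matrix
$$\begin{pmatrix}3/2&-\sigma_s/4\\-\sigma_s/4&1/8\end{pmatrix}$$
maps it to $(1,0)$ and has both eigenvalues strictly between $0$ and $2$. Hence for small $\eta$ there is a symmetric solution with $0\prec A_s\prec2I$.

Let $D_s=A_s-\nabla^2\varphi(x_s)$, and let $\chi:\RR\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. For $\kappa>0$ put
$$f(x)=\varphi(x)+\frac12\sum_{s<K}\chi(\kappa\ln\|x-x_s\|)\,(D_s(x-x_s),x-x_s).$$
The $s$-th correction is quadratic near $x_s$, vanishes for $\|x-x_s\|\ge e^{-1/\kappa}$, and has Hessian $\chi D_s+O(\kappa)$. For small $\kappa$ the supports are disjoint, and on the $s$-th one $\nabla^2f=(1-\chi)\nabla^2\varphi(x_s)+\chi A_s+o(1)$ as $\kappa\to0$.

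So for small $\kappa$ we have $0\prec\nabla^2f\prec2I$ everywhere, and $f=\varphi$ on $B$ and at all the points $x_s$ and $x_s+d_s$. Moreover $\nabla f(x_s)=g_s$ and $\nabla^2f(x_s)=A_s$. Thus $f$ satisfies \eqref{A1}--\eqref{A3} with the same constants, and the DRNM applied to $f$ makes $K\ge cN_1$ steps from points outside $B$.
\end{example}

\section{Concluding Remarks}

Conditions \eqref{A1} and \eqref{A2} play no part in the reduction bound \eqref{red}, which needs only convexity and \eqref{A3}.

This also gives the global convergence stated in \cite{P17}. Let $f\in C^2$ be strictly convex with a minimizer $x^*$. Then $\LL$ is compact, so \eqref{A3} holds for some $L$. The reductions in \eqref{red} have a finite sum, hence $\nabla f(x_s)\to0$. Every limit point of the DRNM sequence is therefore a minimizer, and $x_s\to x^*$.

\end{document}
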